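# ML Bit Error Rate is Convex Above a Threshold Set by the Local Distance Spectrum, and Near Capacity for Long Polar and Reed–Muller Codes

Claude

*Autonomous unpublished manuscript*

**Abstract— The bit error rate (BER) of the maximum likelihood detector in the AWGN channel is known to be convex above an SNR that grows without bound with the length of convolutional, polar and Reed–Muller codes. Two results remove this dependence. First, for any equiprobable constellation and bit mapping, the BER is convex in the SNR and in the noise power above 50 times the SNR at which a weighted union bound over the error events through any one position falls to 1/2. This gives length-independent thresholds for non-catastrophic trellis codes and for systematic codes with sparse parity checks. Second, under conditions on the growth of the minimum distance and on the span or number of low-weight error events, the BER of long codes is convex from any fixed margin above the decoding threshold. The conditions hold for polar and Reed–Muller codes of constant rate, and for convolutional codes of growing distance whose error events have weight proportional to their length. For long systematic Reed–Muller codes, convexity begins exactly at the Shannon limit.**

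## I. INTRODUCTION

A design problem with a convex objective and convex constraints has no spurious local minima and can be solved reliably [1]. In communications the objective is often an error rate. Its convexity in the SNR means that a transmitter gains nothing by varying its power from frame to frame, and its convexity in the noise power tells a jammer when to pulse [2].

Convexity of the error rate was studied for binary signals in [2], and that of the symbol error rate for arbitrary constellations in [3]. Loyka, Kostina and Gagnon [4] proved that the bit error rate (BER) under maximum likelihood (ML) detection is convex at high SNR for every constellation and bit mapping. They later extended this to other noise densities and conjectured that capacity-achieving codes have convex error rates at every SNR above the design value [5][6].

The boundary in [4]–[6] requires each decision region to contain a typical noise sphere of the full dimensionality. For a binary code of length $n$ and distance $d$, it lies at an SNR of about $n/d$. It is thus linear in the frame length for a convolutional code, and at least $n^{1/2-o(1)}$ for polar and Reed–Muller codes of constant rate. It says nothing about these codes at any fixed SNR once they are long.

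We first replace the dimensionality by a sum over the error events through a single position (Theorem 2). This applies to any equiprobable constellation, and it does not require a small block error probability. We then show that convexity extends to any fixed margin above the decoding threshold for long codes whose low-weight error events are either short or few, subject to the regularity conditions of Theorem 3. In this asymptotic sense, the BER conjecture of [5][6] follows for polar and Reed–Muller codes and for a class of convolutional codes. We make no claim about all capacity-achieving codes, or about decoders other than ML.

The decomposition into error events follows Viterbi [7] and Verdú [8], and our summability condition is modeled on that of Kotecký and Preiss [9]. Gaussian isoperimetry was applied to block error probabilities by Tillich and Zémor [10]. The new difficulty is the second derivative of the BER, which bounds on the BER itself do not control.

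## II. SYSTEM MODEL

The received vector is

$$\mathbf r=\mathbf s+\boldsymbol\xi,\qquad \boldsymbol\xi\sim\mathcal N(\mathbf 0,\sigma_0^2\mathbf I), \tag{1}$$

where $\mathbf s$ is one of $M=2^k$ distinct equiprobable points of $\mathbb R^n$, labeled by distinct $k$-bit strings. The noise power is $P_N=\sigma_0^2$ and the SNR is $\gamma=1/P_N$. Binary codes use the symbols $\pm1$. The ML detector selects the nearest point, and the BER is the expected fraction of wrong bits in its label.

We call the BER *convex above* $\gamma_1$ if it is convex in $P_N$ on $0<P_N\le1/\gamma_1$. Being nonnegative and tending to zero with $P_N$, it is then nondecreasing in $P_N$. By composition, it is also convex in $\gamma$, in $\sqrt\gamma$ and in $\ln\gamma$ for $\gamma\ge\gamma_1$.

To describe local structure, we identify the points with words $x=(x_u)$ indexed by a finite set of *sites*. Each signal coordinate and each bit is attached to one site $u$ and is a function of $x_u$. Let $F(x,y)=\{u:x_u\ne y_u\}$. We require that disjoint changes can be combined:

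**(S)** If $F(x,y)$ and $F(x,y')$ are disjoint, then there is a word equal to $y$ on $F(x,y)$, to $y'$ on $F(x,y')$, and to $x$ elsewhere.

A *mixture* of $x$ and $y$ is a word that agrees with one of them at every site. A pair $e=(x,y)$, $y\ne x$, is an *error event at* $x$ if $x$ and $y$ have no mixtures other than themselves. Its footprint, vector and weight are

$$F_e=F(x,y),\qquad \mathbf v_e=\mathbf s(y)-\mathbf s(x),\qquad w_e=|\mathbf v_e|^2/8. \tag{2}$$

It flips $h_e\ge1$ bits. The reversed pair is an error event at $y$ with the same $F_e$, $w_e$ and $h_e$. Three cases of this model will be used.

- Any constellation satisfies (S) with a single site. All pairs of distinct points are then error events.
- A binary linear code with a systematic encoder satisfies (S) with one site per code bit. The error events are the nonzero codewords of minimal support, and Hamming weight $j$ gives $w_e=j/2$.
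- A terminated trellis, linear or not, satisfies (S) with one site per section, $x_u$ being the branch. The error events are the usual ones: two paths that diverge and remerge once.

Two events *meet* if their footprints intersect. A *packing* is a set of events at $x$ no two of which meet. Its vectors are orthogonal, and by (S) it specifies a word. Conversely, every word $y$ is specified by a packing whose footprints partition $F(x,y)$. Indeed, if $y'$ is a third mixture of $x$ and $y$, then (S) applied at $y'$ gives the complementary mixture, and we use induction on $|F(x,y)|$.

When $x$ is sent, the *gain* of $e$ is $\boldsymbol\xi^T\mathbf v_e-|\mathbf v_e|^2/2$. The ML output is specified by a packing of largest total gain. An event is *active* if its gain is positive, and

$$\Pr\{e\text{ is active}\}=Q\big(\sqrt{2\gamma w_e}\big)\le e^{-\gamma w_e}, \tag{3}$$

where $Q$ is the Gaussian tail function.

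The code is *locally reliable at* $\gamma_*$ if, at that SNR and for all $x$ and $u$, the probability that some event at $x$ containing $u$ is active is at most $1/4$. With a single site, this says that the maximal block error probability is at most $1/4$. In a long trellis, it can hold while almost every frame contains errors.

## III. CONVEXITY IN TERMS OF DIMENSIONALITY

We recall the known boundary for comparison. Let $d_{\min}$ be the least distance from a point to the boundary of its decision region.

**Theorem 1 (Theorem 4 and Corollary 5.1 in [4]):** The BER is convex in the SNR when $\gamma\ge(n+\sqrt{2n})/d_{\min}^2$, and in the noise power when

$$\gamma\ge\left(n+2+\sqrt{2(n+2)}\right)/d_{\min}^2. \tag{4}$$

The proof in [4] makes each pairwise error probability convex separately. Pairwise probabilities involve the noise in the whole frame, which is why $n$ appears. Below we work with the decision on one bit at a time.

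## IV. CONVEXITY OF THE BER AT ANY BLOCK LENGTH

**Theorem 2:** Suppose that, for every word $x$ and site $u$,

$$\sum_{e\text{ at }x:\ u\in F_e}h_e\,|F_e|\,e^{-\gamma_0w_e}\le\frac12. \tag{5}$$

Then the BER is convex above $50\gamma_0$.

**Proof:** See Appendix.

The sum in (5) is the usual Bhattacharyya bound on bit errors, restricted to one position and weighted by $|F_e|$. The constant 50 has not been optimized, but it cannot be lowered below $1/2$. For $M$ orthogonal unit vectors, (5) holds with $\gamma_0=4\ln(kM)$, while the BER drops from $1/2-o(1)$ to $o(1)$ at $\gamma=(2+o(1))\ln M$.

**Corollary 2.1:** Consider a terminated trellis with at most $2^\kappa$ branches leaving each state and at most $\kappa$ bits per section, $\kappa\ge1$. If every error event of $\ell$ sections has $w_e\ge\alpha\ell$, then the BER is convex above $70(\kappa+1)/\alpha$, for every frame length.

**Proof:** At most $\ell2^{\kappa\ell}$ events of length $\ell$ contain a given section. With $e^{-\gamma_0\alpha}=4^{-\kappa-1}$, the sum in (5) is at most $\sum_\ell\kappa\ell^32^{-(\kappa+2)\ell}\le\sum_\ell\ell^38^{-\ell}<1/2$. Q.E.D.

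An $\alpha>0$ independent of the frame length exists for every non-catastrophic convolutional code, and for uncoded finite-alphabet signaling over a finite-memory intersymbol interference channel without spectral nulls.

**Corollary 2.2:** If a binary linear code is defined by parity checks of weight at most $D$, $D\ge2$, and is encoded systematically, then its BER is convex above $100\ln(4D)$, for every length.

**Proof:** We count as in [11]. A nonempty proper subset of a minimal codeword violates a check, and the first violated check contains a further position of that codeword. Hence at most $D^{j-1}$ minimal codewords of weight $j$ contain a given position. With $\gamma_0=2\ln(4D)$, the sum in (5) is at most $D^{-1}\sum_jj^24^{-j}<1/2$. Q.E.D.

The distance spectrum can also be replaced by the decoding performance.

**Corollary 2.3:** Suppose that the code is locally reliable at $\gamma_*$ and that $h_e|F_e|2^{|F_e|+1}\le e^{\gamma_cw_e}$ for all events. Then the BER is convex above $200\gamma_*+50\gamma_c$. For systematic binary linear codes one may take $\gamma_c=4$.

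**Proof:** See Appendix.

## V. CONVEXITY OF THE BER ABOVE THE DECODING THRESHOLD

We now remove the constant factor for long codes. A *chain* is a sequence of distinct events at one word in which consecutive events meet. Its weight is the sum of their weights, and it *starts at* $u$ if its first event contains $u$. The *size* of a site is one plus the number of coordinates and bits attached to it. Define:

- $w$, the least weight of an error event;
- $N(t)$, the maximum over $x,u$ of the total size of all sites covered by chains at $x$ that start at $u$ and have weight at most $t$;
- $A(t)$, the maximum over $x,u$ of the number of events at $x$ that contain $u$ and have weight at most $t$.

**Theorem 3:** Consider a sequence of codes, locally reliable at a fixed SNR $\gamma_*$, such that:

(i) $w\to\infty$ and $\sup_{t\ge w}t^{-1}\ln N(t)\to0$;

(ii) for some constant $K_0\ge1$, at least a fraction $e^{-K_0w}$ of the pairs (word $x$, bit $b$) admit an event at $x$ of weight at most $K_0w$ that flips $b$.

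Suppose also that one of the following holds:

a) (short events) $N(Kw)\ln N(Kw)=o(w^2)$ for every fixed $K\ge1$;

b) (few events) $\ln A(Kw)=o(w)$ for every fixed $K\ge1$.

Then, for each $\gamma_1>\gamma_*$, the BER is convex above $\gamma_1$ for all but finitely many codes of the sequence.

**Proof:** See Appendix.

Condition (ii) only excludes codes whose minimum distance is very atypical. We verify all the conditions for three classes of codes.

**Corollary 3.1:** Consider binary linear codes of length $n\to\infty$ and distance $d$, with arbitrary bit mappings and with block error probability at most $1/4$ at $\gamma_*$. Suppose that $d/\ln n\to\infty$, and that either $d^2/(n\ln n)\to\infty$ or, for each fixed $K$, the number of codewords of weight at most $Kd$ is $e^{o(d)}$. Then the conclusion of Theorem 3 holds.

**Proof:** Use a single site, so that $w=d/2$ and $N(t)\le2n+1$. Every word has a neighbor at distance $d$, which flips at least one of the $k\le n$ bits. Thus (ii) holds with $K_0=1$. Q.E.D.

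This includes low-density parity-check codes of linear distance. Codes of logarithmic distance, such as two-branch turbo codes, fall outside it.

Let $\gamma_R$ be the Shannon limit, that is, the SNR at which the binary-input AWGN capacity equals $R\in(0,1)$.

**Corollary 3.2:** For any bit mapping and all sufficiently large lengths:

a) the BER of Reed–Muller codes with rates tending to $R$ is convex above any fixed $\gamma_1>\gamma_R$;

b) the BER of polar codes of rate $R$, designed for a fixed SNR $\gamma_*>\gamma_R$, is convex above any fixed $\gamma_1>\gamma_*$.

**Proof:** See Appendix.

**Corollary 3.3:** Consider time-invariant binary convolutional codes, used in frames of arbitrary lengths that consist of all paths from the zero state to the zero state. Suppose that the minimum distance $d$ tends to infinity, and that every error event changes at least a fixed fraction $\alpha>0$ of the code bits in the sections that it spans. If the expected fraction of wrongly decoded code bits tends to zero at $\gamma_*$, then the conclusion of Theorem 3 holds.

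**Proof:** See Appendix.

In Corollary 3.3 the frames may be so long that the block error probability tends to one.

## VI. NON-CONVEXITY BELOW THE SHANNON LIMIT

The range in Corollary 3.2(a) cannot be extended. The reason is the jump in the estimation error of capacity-achieving codes at their threshold, which is known from [12].

**Theorem 4:** Consider systematically encoded binary linear codes with rates tending to $R\in(0,1)$, whose block error probability tends to zero at every $\gamma>\gamma_R$. For each $\gamma_1<\gamma_R$, the BER of all sufficiently long codes fails to be convex in the SNR on $[\gamma_1,\infty)$.

**Proof:** See Appendix.

Hence, for systematic Reed–Muller codes with rates tending to $R$, the least SNR above which the BER is convex converges to $\gamma_R$.

## VII. REFERENCES

[1] S. Boyd, L. Vandenberghe, Convex Optimization, Cambridge University Press, 2004.

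[2] M. Azizoglu, Convexity Properties in Binary Detection Problems, IEEE Trans. Inform. Theory, v. 42, 1996.

[3] S. Loyka, V. Kostina, F. Gagnon, Error Rates of the Maximum-Likelihood Detector for Arbitrary Constellations: Convex/Concave Behavior and Applications, IEEE Trans. Inform. Theory, v. 56, 2010.

[4] S. Loyka, V. Kostina, F. Gagnon, Bit Error Rate is Convex at High SNR, arXiv:0912.5043.

[5] S. Loyka, F. Gagnon, V. Kostina, Error Rates of Capacity-Achieving Codes Are Convex, IEEE ISIT, 2010, arXiv:1004.2683.

[6] S. Loyka, V. Kostina, F. Gagnon, On Convexity of Error Rates in Digital Communications, IEEE Trans. Inform. Theory, v. 59, 2013, arXiv:1304.8102.

[7] A. J. Viterbi, Convolutional Codes and Their Performance in Communication Systems, IEEE Trans. Commun. Technology, v. 19, 1971.

[8] S. Verdú, Maximum Likelihood Sequence Detection for Intersymbol Interference Channels: A New Upper Bound on Error Probability, IEEE Trans. Inform. Theory, v. 33, 1987.

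[9] R. Kotecký, D. Preiss, Cluster Expansion for Abstract Polymer Models, Commun. Math. Phys., v. 103, 1986.

[10] J.-P. Tillich, G. Zémor, The Gaussian Isoperimetric Inequality and Decoding Error Probabilities for the Gaussian Channel, IEEE Trans. Inform. Theory, v. 50, 2004.

[11] I. Dumer, A. A. Kovalev, L. P. Pryadko, Thresholds for Correcting Errors, Erasures, and Faulty Syndrome Measurements in Degenerate Quantum Codes, Phys. Rev. Lett., v. 115, 2015.

[12] M. Peleg, A. Sanderovich, S. Shamai, On Extrinsic Information of Good Binary Codes Operating over Gaussian Channels, European Trans. Telecommunications, v. 18, 2007.

[13] M. Ledoux, The Concentration of Measure Phenomenon, AMS, 2001.

[14] T. Royen, A Simple Proof of the Gaussian Correlation Conjecture Extended to Multivariate Gamma Distributions, arXiv:1408.1028.

[15] B. Laurent, P. Massart, Adaptive Estimation of a Quadratic Functional by Model Selection, Ann. Statist., v. 28, 2000.

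[16] E. Abbe, C. Sandon, A Proof That Reed-Muller Codes Achieve Shannon Capacity on Symmetric Channels, arXiv:2304.02509.

[17] E. Arıkan, E. Telatar, On the Rate of Channel Polarization, arXiv:0807.3806.

[18] T. Kaufman, S. Lovett, The List-Decoding Size of Reed-Muller Codes, arXiv:0811.2356.

[19] D. Guo, S. Shamai, S. Verdú, Mutual Information and Minimum Mean-Square Error in Gaussian Channels, IEEE Trans. Inform. Theory, v. 51, 2005.

## VIII. APPENDIX

Write $\mathbf z=\sqrt\gamma\,\boldsymbol\xi$, a standard Gaussian vector. We use four known facts, with $s\ge0$ throughout.

- **(G1)** If $G(\mathbf z)$ is $L$-Lipschitz, then $\operatorname{Var}G\le L^2$ and $\Pr\{G>\mathbb EG+s\}\le e^{-s^2/2L^2}$ [13].
- **(G2)** If $\Pr\{\mathbf z\notin\Omega\}=Q(\tau)$, then $\mathbf z$ is at distance more than $s$ from $\Omega$ with probability at most $Q(\tau+s)$ [13].
- **(G3)** The Gaussian measure of an intersection of origin-symmetric convex sets is at least the product of their measures [14].
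- **(G4)** $\Pr\{|\chi^2_\nu-\nu|>2\sqrt{\nu s}+2s\}\le2e^{-s}$ [15].

Let $B$ denote the BER, and put

$$\mathcal L=P_N^2\frac{d^2}{dP_N^2}=\gamma^2\frac{d^2}{d\gamma^2}+2\gamma\frac d{d\gamma}.$$

We must show that $\mathcal LB\ge0$.

**Lemma 1:** Let $f(\boldsymbol\xi)$ be a bounded function that does not involve $\gamma$ and depends only on the projection of $\boldsymbol\xi$ onto a subspace of dimension at most $\nu$.

a) If $|f|\le\sum_i1_{E_i}$, where $\Pr\{E_i\}\le e^{-\lambda_i}$ and $\lambda_i\ge6$, then $|\mathcal L\,\mathbb Ef|\le8\nu\sum_i\lambda_i^2e^{-\lambda_i}$.

b) If $f\ge0$, then $\gamma^{-\nu/2}\mathbb Ef$ is log-convex in $\gamma$ or identically zero.

**Proof:** It suffices to treat dimension exactly $\nu$. Let $X+\nu$ be the squared norm of the projection of $\mathbf z$. Differentiating the density gives $\mathcal L\,\mathbb Ef=\mathbb E[f\Psi]$, where $\Psi=X^2/4-X-\nu/2$. Thus $|\Psi|\le X^2/2+1+\nu/2$.

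By (G4), the upper $p$-quantile of $X^2$ is at most $8\nu s+8s^2$, with $s=\ln(2/p)$. Integrating over $0<p<e^{-\lambda}$ shows that, if $\Pr\{E\}\le e^{-\lambda}$ and $\lambda\ge6$,

$$\mathbb E[X^21_E]\le8e^{-\lambda}\left[\nu(\lambda+1.7)+(\lambda+1.7)^2+1\right]\le15.2\,\nu\lambda^2e^{-\lambda}.$$

This proves (a). For (b), $\gamma^{-\nu/2}\mathbb Ef$ is a nonnegative mixture of exponentials in $\gamma$. Q.E.D.

**Restricted detectors.** Fix a transmitted word $x$ and a bit $b$. Given a family of events at $x$, the restricted detector maximizes the total gain over packings from that family. Almost surely its output word is unique and only active events are used.

Join two active events of the family when they meet. The maximization splits over the components of this graph. All events that flip $b$ contain its site, so the active ones lie in one component. *The decision on $b$ depends only on that component*, and is correct if there is none.

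A *$b$-chain* is a chain whose first event flips $b$. A chain is *simple* if nonconsecutive events do not meet, and *active* if all its events are. A shortest path in the graph above is a simple active chain.

Let $\rho(e)$ be the least weight of a $b$-chain ending at $e$, so that $\rho(e)=w_e$ if $e$ flips $b$. Let $f_W$ indicate an error in $b$ for the detector restricted to events with finite $\rho(e)\le W$. Let $B_W$ be the average of $\mathbb Ef_W$ over $x$ and $b$. Then $B_\infty=B$.

The next lemma shows that several interacting events are much less likely than one light event nearby. That event may belong to a different transmitted word.

**Lemma 2:** Every simple chain $(e_1,\dots,e_\ell)$ with $\ell\ge2$ and weight $t$ has an *anchor*: an event $a$ with $w_a\le t/2$ and

$$\Pr\{\text{the chain is active}\}\le e^{-\gamma(w_a+t/6)}. \tag{6}$$

Either $a$ belongs to the chain, or $\ell=2$, $e_1=(x,y_1)$, and $a$ is an event at $y_1$ that meets $e_1$.

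**Proof:** Let $\ell\ge3$. The odd-numbered events form a packing, as do the even-numbered ones, and one of these has weight at least $t/2$. Its gains are independent, so (3) gives the bound $e^{-\gamma t/2}$. The lightest event of the chain has weight at most $t/3$ and serves as $a$.

Let $\ell=2$, $e_i=(x,y_i)$ and $\delta=|\mathbf v_{e_1}-\mathbf v_{e_2}|^2/8$. Activity implies $\boldsymbol\xi^T(\mathbf v_{e_1}+\mathbf v_{e_2})>4t$, and $|\mathbf v_{e_1}+\mathbf v_{e_2}|^2=8(2t-\delta)$. The probability is therefore at most $\exp(-\gamma t^2/(2t-\delta))$, and is zero if $\delta=2t$. If $\delta\ge t/2$, this is at most $e^{-2\gamma t/3}$, and we take the lighter event.

If $\delta<t/2$, then $t^2/(2t-\delta)\ge\delta+t/6$, because

$$t^2-(2t-\delta)(\delta+t/6)=(t/2-\delta)(4t/3-\delta).$$

The words $y_1,y_2$ differ somewhere on $F_{e_1}$, since otherwise $y_1$ would be a third mixture of $x$ and $y_2$. Hence a packing at $y_1$ that specifies $y_2$ contains an event $a$ meeting $e_1$. By orthogonality, $w_a\le\delta$. Q.E.D.

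**Lemma 3:** Let $W\le\infty$, and suppose that (5) holds with the sum restricted to $w_e\le W$. Then, for $\gamma\ge50\gamma_0$,

$$\mathcal LB_W\ge\frac1{kM}\sum_x\ \sum_{e\text{ at }x:\ w_e\le W}h_ee^{-\gamma w_e}. \tag{7}$$

**Proof:** All events in this proof have weight at most $W$. Put $q_e=e^{-\gamma_0w_e}$. By (5), $h_e|F_e|q_e\le1/2$, so $\gamma w_e\ge50\ln2$.

For a set $U$ of sites, the sum of $h_e|F_e|q_e$ over events at $x$ meeting $U$ is at most $|U|/2$. By induction, the sum of $h_{e_\ell}|F_{e_\ell}|\prod_iq_{e_i}$ over chains of length $\ell$ whose first event meets $U$ is at most $2^{-\ell}|U|$. Summing over all lengths,

$$\sum_{\text{such chains}}h_{e_\ell}\prod_iq_{e_i}\le|U|. \tag{8}$$

*Step 1: adding events one at a time.* Fix $x,b$, and list the events with finite $\rho\le W$ as $e^{(1)},e^{(2)},\dots$ in order of nondecreasing $\rho$. Taking $U$ in (8) to be the site of $b$ gives $j\le\exp(\gamma_0\rho(e^{(j)}))$.

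Let $f^{(j)}$ indicate an error in $b$ when only the first $j$ events are allowed, with $f^{(0)}=0$, and set

$$\Delta_j=f^{(j)}-f^{(j-1)}-1\{e^{(j)}\text{ flips }b\text{ and is active}\}.$$

Then $|\Delta_j|\le2$, and $\Delta_j$ depends on the noise through at most $j$ dimensions.

Consider the active events among the first $j$. We have $\Delta_j=0$ if $e^{(j)}$ is inactive, or is alone in its component, or lies in a component with no event flipping $b$. In the remaining case there is an active simple $b$-chain with $\ell\ge2$ and weight $t\ge\rho(e^{(j)})$ that begins or ends with $e^{(j)}$. If $e^{(j)}$ flips $b$, take it followed by a neighbor. Otherwise, take a shortest path to it from an event that flips $b$.

Each chain arises for at most two values of $j$, and for these $j\le e^{\gamma_0t}$. A chain is a $b$-chain for $h_{e_1}$ bits. Apply Lemma 1(a) with $\lambda=\gamma(w_a+t/6)$, which lies between $6$ and $2\gamma t/3$:

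$$\sum_{x,b,j}|\mathcal L\,\mathbb E\Delta_j|\le32\cdot\frac49\sum_x\sum_{\text{simple chains},\ \ell\ge2}h_{e_1}e^{\gamma_0t}(\gamma t)^2e^{-\gamma(w_a+t/6)}. \tag{9}$$

*Step 2: grouping by anchor.* Fix $a$. We sum $h_{e_1}e^{-\gamma_0t}$ over the chains, at all words, whose anchor is $a$.

For chains containing $a$, apply (8) to the parts before and after $a$, reading the first part backwards. Either part may be empty. The result is at most

$$q_a(h_a+|F_a|)(1+|F_a|)\le4q_ah_a|F_a|^2\le2|F_a|.$$

For the other type of anchor, the reverse of $e_1$ is an event at the same word as $a$. It meets $a$ and determines $x$. Applying (5) first to $e_2$ and then to this reversed event gives at most $|F_a|/4$.

Since $e^{-\gamma_0t/2}\le q_a$ and $|F_a|q_a\le1/2$, we obtain

$$\sum_{\text{chains with anchor }a}h_{e_1}e^{-3\gamma_0t/2}\le\frac98.$$

Also $\gamma t\ge100\ln2$ and $\gamma/6-5\gamma_0/2\ge7\gamma/60$. Hence $(\gamma t)^2e^{-(\gamma/6-5\gamma_0/2)t}\le3/2$, and (9) is at most $24\sum_ae^{-\gamma w_a}$, the sum running over events at all words.

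*Step 3: the main term.* By the definition of $\Delta_j$,

$$kM\,B_W=\sum_x\sum_eh_eQ\big(\sqrt{2\gamma w_e}\big)+\sum_{x,b,j}\mathbb E\Delta_j.$$

With $\tau=\sqrt{2\gamma w_e}$, we have $\tau^2\ge100\ln2$ and

$$\mathcal LQ(\tau)=\frac{\tau(\tau^2-3)}{4\sqrt{2\pi}}\,e^{-\gamma w_e}\ge50\,e^{-\gamma w_e}.$$

Since $50h_e-24\ge h_e$, (7) follows. Q.E.D.

**Proof of Theorem 2:** Take $W=\infty$ in Lemma 3. Q.E.D.

**Proof of Corollary 2.3:** Work at SNR $\gamma_*$, and fix $x,u$. For an event $e=(x,y)$ containing $u$, let $K_e$ be the set of $\boldsymbol\eta$ with $|\boldsymbol\eta^T\mathbf v_a|\le|\mathbf v_a|^2/2$ for all events $a$ at $y$ that meet $e$. By local reliability, $K_e$ is an intersection of $|F_e|$ symmetric convex sets, each of probability at least $1/2$. By (G3) and symmetry,

$$\Pr\{\boldsymbol\xi\in K_e+\mathbf v_e\}\ge e^{-\gamma_*|\mathbf v_e|^2/2}\Pr\{\boldsymbol\xi\in K_e\}\ge e^{-4\gamma_*w_e}2^{-|F_e|}.$$

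Let $e'=(x,y')$ be another event containing $u$, and take a packing at $y$ that specifies $y'$. Each of its events $a$ meets $e$. Otherwise, (S) would give a word equal to $y'$ on $F_a$ and to $x$ elsewhere. This word differs from $x$ on $F_a$ and from $y'$ at $u$, so it would be a third mixture of $x$ and $y'$.

Thus, when $\boldsymbol\xi\in K_e+\mathbf v_e$, the word $y$ is at least as likely as every such $y'$. These sets of noise vectors are disjoint up to ties, so their probabilities sum to at most one. This gives (5) with $\gamma_0=4\gamma_*+\gamma_c$. The last assertion follows from $j^22^{j+1}\le e^{2j}$. Q.E.D.

For Theorem 3, fix $\gamma_1>\gamma_*$ and put $\theta=1-\sqrt{\gamma_*/\gamma_1}$ and $c=\theta^2/64$. All estimates below hold for all but finitely many codes, uniformly in $\gamma\ge\gamma_1$.

**Lemma 4:** Under local reliability at $\gamma_*$ and condition (i), for all $x,u$ and $W>0$, the probability that an active simple chain of weight greater than $W$ starts at $u$ is at most $e^{-c\gamma W}$.

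**Proof:** For $\tau\in\{w,2w,4w,\dots\}$, let

$$G_{u,\tau}=\max\left\{\mathbf z^T\mathbf v_e-4\sqrt{\gamma_*}\,w_e:\ u\in F_e,\ \tau\le w_e<2\tau\right\},$$

omitting empty classes. This function is $4\sqrt\tau$-Lipschitz, and its median is at most zero by local reliability. A mean and a median differ by at most one standard deviation, so (G1) gives $\mathbb EG_{u,\tau}\le4\sqrt\tau\le4\tau/\sqrt w$.

Assign to a simple chain the data $(u_i,\tau_i)_{i\le\ell}$, where $u_1=u$, $u_i\in F_{e_{i-1}}\cap F_{e_i}$ for $i>1$, and $\tau_i\le w_{e_i}<2\tau_i$. Fix such data, and put $S=\sum\tau_i$. Choose the set $I$ of odd or of even indices so that $T=\sum_{i\in I}\tau_i\ge S/2$.

Let $G$ be the maximum of $\sum_{i\in I}(\mathbf z^T\mathbf v_{e_i}-4\sqrt{\gamma_*}\,w_{e_i})$ over chains with these data. By orthogonality, $G$ is $4\sqrt T$-Lipschitz. Moreover,

$$\mathbb EG\le\sum_{i\in I}\mathbb EG_{u_i,\tau_i}\le4T/\sqrt w\le2\theta\sqrt\gamma\,T.$$

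If one of these chains is active, then $G>4\theta\sqrt\gamma\,T$. By (G1), this has probability at most

$$e^{-\theta^2\gamma T/8}\le e^{-4c\gamma S}. \tag{10}$$

Given the $\tau_i$, there are at most $\prod_iN(2\tau_i)$ choices of the $u_i$. A chain of weight greater than $W$ has $S>W/2$. The total probability is therefore at most

$$e^{-c\gamma W}\sum_{\ell\ge1}\Big(\sum_\tau N(2\tau)e^{-2c\gamma\tau}\Big)^\ell.$$

The inner sum is at most $1/2$ by (i). Q.E.D.

**Proof of Theorem 3:**

*Step 1: truncation.* If $f_W\ne f_{W'}$ for some $W'>W$, then the components that decide $b$ differ. An active event with $\rho>W$ is then the end of an active simple $b$-chain, whose weight exceeds $W$. By Lemma 4, $|B-B_W|\le e^{-c\gamma W}$.

The function $f_{2W}-f_W$ depends on at most $N(2W)$ noise coordinates. Write $B-B_W$ as a telescoping sum over $W,2W,4W,\dots$. Lemma 1(a) and (i) give, for $W\ge w$,

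$$|\mathcal L(B-B_W)|\le\sum_{i\ge0}8N(2^{i+1}W)(c\gamma2^iW)^2e^{-c\gamma2^iW}\le e^{-c\gamma W/2}. \tag{11}$$

*Step 2: comparison with a simpler probability.* Let $\Pi_W$ be the average, over $x,b$, of the probability that some event of weight at most $W$ that flips $b$ is active. Then $B_W\le\Pi_W$.

Conversely, suppose that such an event $e$ is active. An optimal unrestricted packing contains an event $e'$ meeting $e$, since otherwise $e$ could be added to it. Outside an event of probability $e^{-c\gamma W}$, the chain formed by $e$ and $e'$ (just $e$, if they coincide) has weight at most $W$. The event $e'$ flips a bit $b'$, which is decoded wrongly. Reading the chain backwards shows that, for given $x$ and $b'$, at most $N=N(W)$ bits $b$ can arise in this way. Hence

$$\Pi_W\le NB+e^{-c\gamma W}\le NB_W+2Ne^{-c\gamma W}.$$

By (ii), for $W\ge K_0w$,

$$\Pi_W\ge e^{-K_0w}Q\big(\sqrt{2\gamma K_0w}\big)\ge e^{-K_1\gamma w},\qquad K_1=K_0(2+1/\gamma_1).$$

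Fix $W=Kw$ with $K=4K_1/c$. Since $N=e^{o(w)}$, these bounds and (11) give

$$\frac{\Pi_W}{2N}\le B_W\le\Pi_W,\qquad|\mathcal L(B-B_W)|\le\frac{B_W}2. \tag{12}$$

It remains to prove that $\mathcal LB_W\ge B_W$.

*Step 3: case (b).* Take $\gamma_0=\gamma_1/50$. The sum in (5), restricted to $w_e\le W$, is at most $A(W)N^2e^{-\gamma_0w}$, which tends to zero. Lemma 3 applies. By (3), the right side of (7) is at least $\Pi_W\ge B_W$.

*Step 4: case (a).* For fixed $x,b$, the probability that defines $\Pi_W$ is $\Pr\{\mathbf z\notin\sqrt\gamma\,\Omega\}$, where $\Omega$ is a convex polyhedron containing the ball of radius $\sqrt{2w}$ about the origin. Discard pairs for which it is zero, and write it as $Q(\tau(\gamma))$.

For $\gamma'>\gamma$, convexity shows that $\sqrt{\gamma'}\,\Omega$ contains the $(\sqrt{\gamma'}-\sqrt\gamma)\sqrt{2w}$-neighborhood of $\sqrt\gamma\,\Omega$. By (G2),

$$\tau(\gamma')\ge\tau(\gamma)+(\sqrt{\gamma'}-\sqrt\gamma)\sqrt{2w}.$$

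Local reliability gives $\tau(\gamma_*)\ge0$, so $\tau(\gamma)\ge\theta\sqrt{2\gamma w}$ for $\gamma\ge\gamma_1$. Now use $Q(\tau+s)\le Q(\tau)e^{-\tau s}$ and $\sqrt{1+\delta}-1\ge\delta/4$, and average over $x,b$. For $0<\delta\le1$,

$$\Pi_W(\gamma(1+\delta))\le\Pi_W(\gamma)\,e^{-\theta\gamma w\delta/2}. \tag{13}$$

Put $\varphi=\ln B_W$ and $\beta=-\gamma\varphi'(\gamma)$. Each $f_W$ depends on at most $N$ coordinates, and sums of log-convex functions are log-convex. Lemma 1(b) therefore gives $\varphi''\ge-N/(2\gamma^2)$. By Taylor's theorem, (12) and (13),

$$-\beta\delta-\frac{N\delta^2}4\le\varphi(\gamma(1+\delta))-\varphi(\gamma)\le\ln(2N)-\frac{\theta\gamma w\delta}2.$$

Choose $\delta=\sqrt{\ln(2N)/N}\le1$. Under (a),

$$\beta\ge\frac{\theta\gamma w}2-\frac54\sqrt{N\ln(2N)}\ge\frac{\theta\gamma w}4.$$

Since $N=o(w^2)$, we conclude that

$$\frac{\mathcal LB_W}{B_W}=\beta^2-2\beta+\gamma^2\varphi''\ge\beta^2-2\beta-\frac N2\ge1.$$

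Q.E.D.

**Proof of Corollary 3.2:** On a binary-input memoryless symmetric channel, Reed–Muller codes with limiting rate below capacity have vanishing ML block error probability [16, Theorem 1]. Polar codes of fixed rate below capacity, built from the rows with the smallest Bhattacharyya parameters, have block error probability at most $2^{-n^{1/3}}$ for large $n$ [17, Theorems 1 and 2]. Both results apply to the AWGN channel through a sufficiently fine symmetric quantizer, whose removal increases neither the ML error probability nor those parameters. In (a), take any $\gamma_*\in(\gamma_R,\gamma_1)$.

Both codes have length $n=2^m$ and are spanned by evaluations of monomials in $m$ binary variables. If $r$ is the largest degree used, then $d=2^{m-r}$. Reed–Muller codes of constant rate have $r=m/2+O(\sqrt m)$. For polar codes, $Q(\sqrt{\gamma_*d})\le2^{-n^{1/3}}$. In both cases $d\ge n^{1/4}$ for large $n$.

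We count low-weight words by the derivative method of Kaufman and Lovett [18]. Fix $K\ge1$ and an integer $j$ with $2^j\ge4K$. We have $r>j$ for large $m$, since the rate is positive. Let $f$ have degree at most $r$ and weight at most $Kd$. For independent uniform $y_1,\dots,y_{r-j}\in\mathbb F_2^m$, the iterated derivative

$$g(p)=\sum_{I\subseteq\{1,\dots,r-j\}}f\Big(p+\sum_{i\in I}y_i\Big)$$

has degree at most $j$. At each point $p$, every term with $I\ne\emptyset$ is nonzero with probability at most $K2^{-r}$. Thus $\Pr\{g(p)\ne f(p)\}\le K2^{-j}\le1/4$.

By Hoeffding's inequality, the majority of $8m+1$ independent copies of $g$ is wrong at $p$ with probability at most $e^{-m}<2^{-m}$. Some such majority therefore equals $f$ everywhere. The number of possible $f$ is at most $2^{(8m+1)(m+1)^j}=e^{o(d)}$, and Corollary 3.1 applies. Q.E.D.

**Proof of Corollary 3.3:** Let the frame have $T$ sections, each with $n_0$ code bits and at most $n_0$ information bits. An event spans at most $2w_e/\alpha$ code bits. The footprints in a chain have an interval as their union, so $N(t)\le12t/\alpha$. This gives (i) and (a).

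A minimum-weight event of $\ell_0$ sections has at least $T/(2\ell_0)$ disjoint shifts, each flipping a bit. The fraction in (ii), with $K_0=1$, is thus at least $1/(2n_0\ell_0)\ge\alpha/(2d)$, and (ii) holds.

It remains to check local reliability. At SNR $\gamma_*$, let $\varepsilon\to0$ be the expected fraction of wrong code bits. Let $H(\ell)$ be the expected largest total gain of a packing inside $\ell$ given consecutive sections. By time invariance and symmetry, this does not depend on their location or on the transmitted word.

Packings in disjoint intervals can be combined, so $\lfloor T/\ell\rfloor H(\ell)\le H(T)$. By the Cauchy–Schwarz inequality,

$$H(T)\le2\,\mathbb E\sum_i|\xi_i|\,1\{\text{code bit }i\text{ is wrong}\}\le2n_0T\sqrt{\varepsilon/\gamma_*}.$$

Hence $H(\ell)\le4n_0\ell\sqrt{\varepsilon/\gamma_*}$ for $\ell\le T$.

The events that define $G_{u,\tau}$ lie in an interval of at most $8\tau/\alpha$ code bits. Therefore $\mathbb EG_{u,\tau}\le32\tau\sqrt\varepsilon/\alpha=o(\tau)$, uniformly in $u$ and $\tau$. As in (10), at any fixed SNR $\gamma_*'>\gamma_*$, one of these events is active with probability at most $e^{-c'\tau}$, for some constant $c'>0$. The sum over $\tau=w,2w,\dots$ tends to zero. The codes are thus eventually locally reliable at $\gamma_*'$, and we apply Theorem 3 with $\gamma_*'\in(\gamma_*,\gamma_1)$. Q.E.D.

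**Proof of Theorem 4:** Let $m_i(\gamma)$ be the minimum mean-square error of the $i$-th code symbol given $\mathbf r$, and let $m_0(\gamma)$ be that of an uncoded symbol. These functions are nonincreasing, and $m_i\le m_0$. The derivative of the mutual information in nats with respect to $\gamma$ is half the total minimum mean-square error [19]. Thus, with $C(\gamma)$ the binary-input capacity in nats,

$$J(\gamma)=C(\gamma)-\frac1nI(\mathbf s;\mathbf r)=\frac1{2n}\sum_i\int_0^\gamma(m_0-m_i)\,d\gamma'.$$

For $\gamma>\gamma_R$, Fano's inequality gives $J(\gamma)\to C(\gamma)-R\ln2$. Since $J$ is nonnegative and nondecreasing, $J(\gamma_R)\to0$.

The information positions are a positive fraction of all positions. Restricting the integral to $[\gamma,\gamma_R]$ shows that, for each $\gamma<\gamma_R$, the average of $m_i(\gamma)$ over these positions is at least $m_0(\gamma_R)-o(1)$. A decision on a $\pm1$ symbol with error probability $p$ has mean-square error $4p$. Therefore

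$$B(\gamma)\ge m_0(\gamma_R)/4-o(1)\quad(\gamma<\gamma_R),\qquad B(\gamma)\to0\quad(\gamma>\gamma_R).$$

Convexity on $[\gamma_1,\infty)$ for infinitely many codes, together with $B\le1$, would give along those codes

$$B(\gamma_R-\eta)\le\frac{2\eta}{\gamma_R+\eta-\gamma_1}+o(1).$$

This contradicts the lower bound when $\eta>0$ is small. Q.E.D.
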